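# When Projection Undoes Improvement: Exact Limits of Two-Step Updates for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUP algorithm of Yang et al. (2022a) first improves the return of a policy and then projects it onto a cost constraint, using exact KL divergences in both steps. Its guarantee bounds the loss in one update. We study whether better tuning or other divergences can turn this into an optimality guarantee.

**(i)** Tuning cannot. On a three-action problem, CUP earns an arbitrarily small fraction of the optimal safe return under every schedule of its coefficients. On one-step problems, its worst-case loss under the best schedule is exactly $0.7153\ldots$ of the reward range.

**(ii)** If the two steps use divergences with generators $f$ and $g$, the outcome is decided by the identity $g'(1/w)=-f'(w)$. When it holds and the projection is calibrated to the true cost, every full-support run on a generic problem is safe, monotone, and convergent to the optimum.

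**(iii)** When it fails, as it does for CUP, the update can converge to nearly the smallest possible return at nearly the largest possible cost, for every sufficiently small trust region.

We also give a small change to CUP's projection that removes the failure.

## 1 Introduction

Safe reinforcement learning asks for the largest return subject to a limit on expected cost. The usual model is the constrained Markov decision process (CMDP) (Altman, 1999). CPO (Achiam et al., 2017) treats return and cost in one local problem. PCPO (Yang et al., 2020) splits that problem into an improvement step and a projection, and solves a quadratic approximation of each. CUP (Yang et al., 2022a,b) keeps the split, removes the approximations, and builds its surrogates from the generalized advantage estimator (GAE). It is still used as a baseline (Belouadah et al., 2026).

The analysis of CUP limits what a single update can lose, but does not say where repeated updates lead. The first step ignores the cost and the second ignores the reward, so it is not clear that together they trade one against the other correctly.

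### 1.1 Our Main Work

We give the algorithm exact advantages, tabular policies and exact solutions of its subproblems. The failures we find are therefore properties of the update itself.

In Section 3, Theorem 1 finds the exact worst-case loss of the best-tuned CUP on one-step problems. The square-root penalty can force every nonzero step to be large, and the projection then discards the optimal action.

In Section 4, Theorems 2 and 3 classify pairs of smooth $f$-divergences. All these divergences have the same second-order expansion, so a quadratic analysis cannot tell them apart. Nevertheless, each improvement divergence has exactly one consistent projection, and every other projection can lose almost the whole return. Among power divergences, the indices of the two steps must sum to 2. In CUP they sum to 0. Proposition 1 repairs CUP by letting the projection use the previous policy.

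## 2 Preliminaries

### 2.1 Safe Reinforcement Learning

We consider finite CMDPs with rewards $r$ and costs $c$ in $[0,1]$, discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$ and initial distribution $\rho_0$. Action sets may depend on the state. A *decision state* has at least two actions. We assume that $\rho_0$ is positive at every decision state.

Let $J(\pi)$ and $J^c(\pi)$ be the expected discounted return and cost from $\rho_0$. A policy is *safe* if $J^c(\pi)\le b$, and $J^\star$ is the largest safe return. Let $A_\pi,A^c_\pi$ be the advantages and $d_\pi$ the normalized discounted state distribution. We use the identity of Kakade and Langford (2002),

$$J(\sigma)-J(\pi)=H\,\mathbb E_{s\sim d_\sigma,a\sim\sigma}[A_\pi(s,a)],\tag{1}$$

and its analogue for costs.

The occupancy measures $d_\pi(s)\pi(a|s)$ of safe policies form a polytope, defined by flow equations, nonnegativity and the cost limit. The return is linear on it (Altman, 1999). We call a CMDP *generic* if

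- no deterministic policy has cost exactly $b$, and
- distinct vertices of this polytope have distinct returns.

This excludes finitely many values of $b$ and, for each $b$, finitely many hyperplanes of reward vectors.

### 2.2 GAE Surrogates and CUP

For $\lambda\in[0,1]$, put $\tilde\gamma=\gamma(1-\lambda)/(1-\gamma\lambda)$ and $P^{(\lambda)}_\pi=(1-\gamma\lambda)P_\pi(I-\gamma\lambda P_\pi)^{-1}$, where $P_\pi$ is the transition matrix. CUP weights states by

$$d^\lambda_\pi=(1-\tilde\gamma)\rho_0\big(I-\tilde\gamma P^{(\lambda)}_\pi\big)^{-1}=(1-\tilde\gamma)\big(\lambda\rho_0+(1-\lambda)Hd_\pi\big).\tag{2}$$

The second equality follows from $I-\tilde\gamma P^{(\lambda)}_\pi=(I-\gamma P_\pi)(I-\gamma\lambda P_\pi)^{-1}$. With an exact critic, the conditional mean of GAE is the true advantage.

Write $d_k=d^\lambda_{\pi_k}$, $A_k=A_{\pi_k}$ and $A^c_k=A^c_{\pi_k}$. Let $\overline{\mathrm{KL}}$ be the KL divergence averaged over $d_k$. The surrogate cost is

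$$C_k(\pi)=J^c(\pi_k)+\tfrac1{1-\tilde\gamma}\,\mathbb E_{d_k,\pi}[A^c_k].$$

For coefficients $\alpha_k>0$ and $\beta_k\ge0$, CUP computes

$$\pi_{k+1/2}\in\arg\max_\pi\Big\{\mathbb E_{d_k,\pi}[A_k]-\alpha_k\sqrt{\overline{\mathrm{KL}}(\pi_k\|\pi)}\Big\},\tag{3}$$

$$\pi_{k+1}\in\arg\min_\pi\ \overline{\mathrm{KL}}(\pi_{k+1/2}\|\pi)\quad\text{s.t.}\quad C_k(\pi)+\beta_k\sqrt{\overline{\mathrm{KL}}(\pi_k\|\pi)}\le b.\tag{4}$$

The order of the arguments in (4) is that of Yang et al. (2022a, Appendix B). Their implementation sets $\beta_k=0$. We write $\chi_k=\overline{\mathrm{KL}}(\pi_k\|\pi_{k+1/2})$.

## 3 The Exact Loss of the Best-Tuned CUP

### 3.1 Some Additional Notations

A *one-step problem* starts in its only decision state and then enters an absorbing state with no reward or cost. By (2), the decision state has weight $1-\tilde\gamma$. Both surrogates are therefore exact for every $\gamma$ and $\lambda$.

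For $0<b<R<1$, let $M(R,b)$ be the following one-step problem with cost limit $b$.

| | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|
| reward | $0$ | $R$ | $1$ |
| cost | $0$ | $b$ | $1$ |

A safe policy has $\pi(a_2)\le b(1-\pi(a_1))$. Hence always playing $a_1$ is optimal, and

$$J^\star=R,\qquad J(\pi)\le b+\pi(a_1)\ \text{ for every safe }\pi.\tag{5}$$

Let $x_*>0$ solve $e^{x}=1+2x$, and put

$$\omega=1-e^{-x_*}=\frac{2x_*}{1+2x_*}=0.7153\ldots$$

### 3.2 Main Results

**Theorem 1.** *Fix $\gamma$, $\lambda$ and $\epsilon\in(0,1/2)$, and consider the update (3)–(4).*

1. *There are a problem $M(R,b)$ with $J^\star\ge\omega-\epsilon$ and a nonempty open set of safe initial policies from which $J(\pi_k)\le\epsilon$ for all $k$ and all schedules $(\alpha_k,\beta_k)$.*
2. *On $M(1/10,b)$, from every safe full-support policy and under every schedule, $\pi_k(a_1)$ never increases. After $n$ updates that have $\beta_k=0$ and change the policy, $J(\pi_k)\le b+1.01^{-n}$.*
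3. *For every one-step problem and every safe full-support initial policy, some schedule produces an iterate with $J(\pi_k)\ge J^\star-\omega-\epsilon$.*

*Proof.* See Appendix A. ∎

Parts 1 and 3 show that the worst-case loss is exactly $\omega$, even if the schedule is chosen with full knowledge of the problem and the best iterate is returned. Part 2 shows that a nearly optimal initialization does not help.

**Remark 1 (Comparison with Yang et al., 2022a,b).** Theorem 2 of both papers bounds the loss in one update by a constant times $\alpha_k\sqrt{\chi_k}$. This dependence on $\alpha_k$ is incorrect. On $M(1/10,b)$, fix a safe full-support $\pi_0$ with $J(\pi_0)>b$, set $\beta_0=0$, and let $\alpha_0\to0$. The value of (3) tends to its unpenalized maximum, so $\alpha_0\sqrt{\chi_0}\to0$ and $\pi_{1/2}(a_2)\to1$. Lemma 2 in Appendix A and (5) then give $\limsup J(\pi_1)\le b$.

## 4 Reciprocal Divergences

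We now allow the step size to be set directly and the two divergences to be chosen freely.

### 4.1 Methodology

A *generator* is a $C^2$ function $f$ on $(0,\infty)$ with $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$, such that for some $K$,

$$wf''(w)\le K(1+|f'(w)|)\qquad(0<w\le1).\tag{6}$$

Its divergence is $D_f(\sigma,\pi)=\mathbb E_{s\sim d_k,a\sim\pi}[f(\sigma(a|s)/\pi(a|s))]$. The power generators $f_p$, defined by $f_p''(w)=w^{p-2}$, all qualify. For $p=0,1,2$ they give $\overline{\mathrm{KL}}(\pi\|\sigma)$, $\overline{\mathrm{KL}}(\sigma\|\pi)$ and half of Pearson's $\chi^2$.

Fix two generators $f$ and $g$.

**Step 1: Performance Improvement.** For a step size $\eta_k>0$, let

$$\pi_{k+1/2}=\arg\max_\pi\big\{\eta_k\mathbb E_{d_k,\pi}[A_k]-D_f(\pi,\pi_k)\big\}.\tag{7}$$

A trust region of *radius* $\delta$ chooses $\eta_k$ so that $D_f(\pi_{k+1/2},\pi_k)=\delta$. Every nonzero step of (3) has the form (7), with $f=f_0$ and $\eta_k=2\sqrt{\chi_k}/\alpha_k$.

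**Step 2: Projection.** For $\nu\ge0$, let

$$\pi^\nu=\arg\min_\pi\big\{D_g(\pi,\pi_{k+1/2})+\nu\,\mathbb E_{d_k,\pi}[A^c_k]\big\}.\tag{8}$$

Set $\pi_{k+1}=\pi^{\nu_k}$, using one of two rules.

- The *surrogate rule* takes the least $\nu$ with $C_k(\pi^\nu)\le b$. This is the $D_g$-projection onto the surrogate constraint. For $g=f_0$ it is (4) with $\beta_k=0$.
- The *exact rule* takes the least $\nu$ with $J^c(\pi^\nu)\le b$. It requires evaluating the true cost along a one-parameter family.

The rules coincide on one-step problems. Since $\pi^\nu$ is continuous in $\nu$, the chosen constraint is tight whenever $\nu_k>0$.

A *run* is an infinite sequence of these updates from a safe $\pi_0$ in which all $\pi_k$ and $\pi_{k+1/2}$ have full support. Call $f$ *steep* if $f'(0+)=-\infty$. If both generators are steep, the exact rule produces a run from every safe full-support policy, for any finite step sizes (Appendix B).

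**Definition.** The pair $(f,g)$ is *reciprocal* if

$$g'(1/w)=-f'(w)\quad\text{for all }w>0.\tag{9}$$

### 4.2 Main Results

**Theorem 2.** *Let $(f,g)$ be reciprocal, and consider a run with $\inf_k\eta_k>0$ on a generic CMDP. Under the exact rule, every iterate is safe, $J(\pi_k)$ is nondecreasing, and $\pi_k$ converges to the optimal safe policy. Under the surrogate rule, the run cannot converge to any other policy.*

The step sizes need not be small. The condition $\inf_k\eta_k>0$ holds automatically for a constant radius.

**Theorem 3.** *Suppose $(f,g)$ is not reciprocal. There is $\eta_0>0$ with the following property. Fix $\eta\in(0,\eta_0]$ and $\epsilon\in(0,1)$. For every $\gamma$ close enough to 1, every $\lambda$, and every small enough $\delta>0$, there is a generic CMDP with two decision states in which:*

1. *some policy has $J^c=0$ and $J\ge(1-\epsilon)H$;*
2. *from a nonempty open set of safe initial policies, the update produces a convergent run with*
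$$J(\pi_k)\le\epsilon H\quad\text{and}\quad J^c(\pi_k)\ge(1-\epsilon)H\qquad\text{for all }k.$$

*Part 2 holds both for the constant step size $\eta$ and for the constant radius $\delta$, under either rule.*

*Proof.* See Appendices B and C. ∎

The mechanism is visible on the curve

$$\Gamma(w)=\big(-g'(1/w),\,f'(w)\big)$$

in the (cost, reward) plane. At a fixed point, a state that mixes two actions exchanges cost for reward at the slope of a chord of $\Gamma$. A nearly deterministic state accepts small exchanges at the slope of the tangent at $\Gamma(1)$. Identity (9) says that $\Gamma$ is a line, so these slopes agree. Otherwise the update puts two different prices on the same cost. It can then reject two actions that are jointly better in both reward and cost. Our construction repeats this opportunity throughout the horizon.

**Corollary 1.** *Let $f$ and $g$ be steep. The exact rule converges to the optimum for every constant step size, on every generic CMDP and from every safe full-support policy, if and only if $(f,g)$ is reciprocal.*

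**Remark 2 (Familiar pairs).** Since $-f_p'(1/w)=f_{2-p}'(w)$, the pair $(f_p,f_q)$ is reciprocal exactly when $p+q=2$.

- Theorem 3 applies to CUP's improvement divergence with either order of KL in the projection.
- The only reciprocal partner of CUP's improvement divergence is Pearson's $\chi^2$, which is not steep and can erase actions.
- Using the same divergence twice is not sufficient: the Hellinger pair $(f_{1/2},f_{1/2})$ fails.
- The pair $(f_1,f_1)$ succeeds, as does $f'=g'=(w-1/w)/2$.

CUP's first step can be kept, without erasing actions, if the projection also uses $\pi_k$.

**Proposition 1.** *Take $f=f_0$ in (7), and replace $D_g$ in (8) by*

$$\mathbb E_{s\sim d_k,\,a\sim\pi_k}\left[\frac{\pi(a|s)}{\pi_{k+1/2}(a|s)}-1-\log\frac{\pi(a|s)}{\pi_{k+1/2}(a|s)}\right].\tag{10}$$

*Then Theorem 2 holds for this update, and the exact rule produces a run from every safe full-support policy.*

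*Proof.* See Appendix B. ∎

With actions drawn from $\pi_{k+1/2}$, expression (10) would be CUP's own projection loss. The repair is to draw them from $\pi_k$, the policy that collected the data.

## 5 Related Work

**Projection-based updates.** The closest result is Theorem 4.1 of Yang et al. (2020). For the quadratic version of PCPO, it gives the usual stationarity condition under a Fisher-metric projection and a different condition under a Euclidean one. Thomas et al. (2013) had already observed that natural gradients need a compatible projection. These results concern a mismatch between two metrics. Every pair in Theorem 3 has matching metrics, and the failure arises at higher order.

**Convergence and failure of policy optimization.** Milosevic et al. (2025) prove global convergence for a continuous-time safe trust-region method. Lu et al. (2026) obtain last-iterate convergence through an augmented Lagrangian. Neither method uses the two-step update. Without cost constraints, Lazić et al. (2021) exhibit failures of KL-constrained policy iteration, and Chan et al. (2022) show that the order of the KL arguments matters for greedification. We know of no earlier classification of improvement and projection divergences.

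**Borrowed ideas.** The transform $\phi(w)\mapsto-\phi(1/w)$ in (9) is the duality of deformed logarithms (Naudts, 2002). It is standard that a mirror-descent step splits into an unconstrained step and a Bregman projection (Beck and Teboulle, 2003). This explains the pair $(f_1,f_1)$ and suggests (10), which is the Bregman divergence of $\overline{\mathrm{KL}}(\pi_k\|\cdot)$. Appendix A ends with the usual relative-entropy potential argument. Appendix B follows the pattern of convergence proofs for nondegenerate affine scaling (Vanderbei et al., 1986).

## 6 Conclusion

No schedule of coefficients gives CUP an optimality guarantee. Two-step updates are consistent when their divergences are reciprocal, and otherwise they can lose almost everything. The results concern exact updates, and do not cover sampling or CUP's lagged multiplier update. The basin of attraction in Theorem 3 is local and depends on $\delta$. Theorem 2 gives no rate, and it does not assert convergence under the surrogate rule on multi-step problems.

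## Appendix A: Proof of Theorem 1

Consider a one-step problem. Write $p=\pi_k$, $q=\pi_{k+1/2}$, $p^+=\pi_{k+1}$, $x=J(p)$ and $y=J(q)$. Put

$$G(\sigma)=J(\sigma)-x,\qquad S(\sigma)=\sqrt{\mathrm{KL}(p\|\sigma)},\qquad G=G(q),\quad S=S(q).$$

After absorbing powers of $1-\tilde\gamma$ into the coefficients, $q$ maximizes $F(\sigma)=G(\sigma)-\alpha S(\sigma)$, and $p^+$ minimizes $\mathrm{KL}(q\|\sigma)$ subject to $J^c(\sigma)+\beta S(\sigma)\le b$.

Suppose $p$ is safe and has full support. It is a candidate in both steps, so $q$ and $p^+$ have full support, and $p^+$ is safe. If $q=p$, then $p^+=p$. Otherwise $G\ge\alpha S>0$, and stationarity gives

$$\frac{p(a)}{q(a)}=1+\eta\,(y-r(a)),\qquad \eta=\frac{2S}{\alpha}.\tag{11}$$

Multiplying by $q(a)(y-r(a))$ and summing gives

$$G=\eta\operatorname{Var}_q(r)\le\eta\,y(1-y).\tag{12}$$

Let $\mathrm{kl}$ denote the binary KL divergence. Data processing through a coin of bias $r(a)$ gives

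$$S^2\ge\mathrm{kl}(x,y)=\int_x^y\frac{t-x}{t(1-t)}\,dt\ge\frac{G^2}{2y}.\tag{13}$$

Define $h(t)=t/\sqrt{-\log(1-t)}$, with $h(0)=0$. Substituting $t=1-e^{-v}$ shows that $h'$ has the sign of $1+2v-e^v$. Thus $h$ increases strictly up to $\omega$ and decreases strictly afterwards.

**Lemma 1.** *Suppose some action has reward 1 and $q\ne p$. For every $t\in(0,1)$,*

$$y-x\ge t(1-x)\qquad\text{or}\qquad\frac{y-x}{\sqrt{\mathrm{kl}(x,y)}}\ge(1-x)h(t).$$

*Proof.* Let $\sigma$ play that action with probability $t$ and follow $p$ otherwise. Then $G(\sigma)=t(1-x)$ and $S(\sigma)^2\le-\log(1-t)$. If both inequalities fail, (13) gives $G(\sigma)>G$ and $G(\sigma)/S(\sigma)>G/S$. Since $1-\alpha S/G\ge0$,

$$F(\sigma)=G(\sigma)\Big(1-\frac{\alpha S(\sigma)}{G(\sigma)}\Big)>G\Big(1-\frac{\alpha S}{G}\Big)=F(q),$$

a contradiction. ∎

**Lemma 2.** *On $M(R,b)$, if $y>R$, then $p^+(a_1)\le p(a_1)$. If also $\beta=0$, then $p^+(a_1)\le q(a_1)$.*

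*Proof.* Let $m=p(a_1)$ if $\beta>0$, and $m=q(a_1)$ if $\beta=0$. By (11), $q(a_1)\le m\le p(a_1)$. Suppose $p^+(a_1)>m$. Let $\sigma$ give $a_1$ probability $m$ and have the same conditional distribution on $\{a_0,a_2\}$ as $p^+$.

By the chain rule for KL, we have $\mathrm{KL}(q\|\sigma)<\mathrm{KL}(q\|p^+)$, and $S(\sigma)\le S(p^+)$ when $\beta>0$. Since $J^c(p^+)\le b\le c(a_1)$, the conditional mean cost of the other actions is at most $c(a_1)$. Hence $J^c(\sigma)\le J^c(p^+)$. So $\sigma$ is feasible and strictly better than $p^+$, a contradiction. ∎

**Step 1: Proof of Part 1.** Take $R=\omega-\epsilon$. We claim there is $x_0>0$, independent of $b$, such that $x\le x_0$ and $q\ne p$ imply $y>R$.

Otherwise there are pairs $x_n<y_n\le R$ satisfying Lemma 1 with $t=\omega$, with $x_n\to0$ and $y_n\to\bar y\le R$. The first alternative fails for large $n$. The left side of the second tends to $h(\bar y)$, where we use (13) if $\bar y=0$. This gives $h(\bar y)\ge h(\omega)$, which is false.

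Set $b=\frac12\min\{x_0,\epsilon,R\}$. Start from any full-support policy with $J^c(\pi_0)<b$ and $\pi_0(a_1)<b$. While $\pi_k(a_1)<b$, (5) gives $J(\pi_k)\le2b\le x_0$. By the claim and Lemma 2, $\pi_{k+1}(a_1)\le\pi_k(a_1)$. Induction proves Part 1.

**Step 2: Proof of Part 2.** Here $x\le1/10$. Suppose $q\ne p$, and apply Lemma 1 with $t=1/2$. We have $t(1-x)\ge0.45$ and $(1-x)h(1/2)>0.54>\sqrt{2/7}$. By (13), both alternatives fail if $y\le1/7$. So $y>1/7$, and Lemma 2 applies.

By (12), $\eta\ge G/y\ge3/10$. Then (11) gives

$$p(a_1)/q(a_1)\ge1+\tfrac3{10}\big(\tfrac17-\tfrac1{10}\big)>1.01.$$

Lemma 2 and (5) finish the proof.

**Step 3: A schedule for Part 3.** We may assume that $r$ is not constant. Let $\alpha_*=\sup_{\sigma\ne p}G(\sigma)/S(\sigma)$. It is positive, and finite by Pinsker's inequality. Take $\beta=0$ and $\alpha=(1-\iota)\alpha_*$, where $\iota>0$ will depend only on $\epsilon$. Then $q\ne p$ and $\alpha\le G/S\le\alpha_*$.

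We first bound the gain. The function

$$T(\sigma)=1-e^{-S(\sigma)^2}=1-\prod_a\big(\sigma(a)/p(a)\big)^{p(a)}$$

is convex and vanishes at $p$. If $t=T(q)>\omega$, then $\sigma=p+(\omega/t)(q-p)$ has $T(\sigma)\le\omega$. Therefore

$$\alpha_*\ge\frac{G(\sigma)}{S(\sigma)}\ge\frac GS\cdot\frac{h(\omega)}{h(t)},$$

and so $h(t)\ge(1-\iota)h(\omega)$. Whether or not $t>\omega$, it follows that $S^2\le x_*+o(1)$ as $\iota\to0$, uniformly over problems and policies. Hence

$$\eta G=2SG/\alpha\le2S^2/(1-\iota)\le2x_*+o(1).$$

If $G\ge1/2$, then $y\ge G$ implies $y(1-y)\le G(1-G)$, so (12) gives $G/(1-G)\le\eta G$. We can thus fix $\iota$ so that $G\le\omega+\epsilon/2$ in every case.

Next we bound $\eta$ from below. Suppose $\eta\le1/2$, and let $v=\operatorname{Var}_p(r)$. All implied constants in this paragraph are absolute. By (11), $q/p=1+O(\eta)$. Equation (12) and a Taylor expansion of $S^2=\mathbb E_q[(p/q)\log(p/q)]$ give

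$$G=\eta v\,(1+O(\eta)),\qquad S^2=\tfrac12\eta^2v\,(1+O(\eta)).$$

So both $G/S$ and $\alpha=2S/\eta$ equal $\sqrt{2v}\,(1+O(\eta))$. A policy with $S(\sigma)\ge S$ has $G(\sigma)/S(\sigma)\le G/S$, because $F(\sigma)\le F(q)$ and $F(q)\ge0$. At any smaller KL radius, the policy of largest gain has the form (11) with a multiplier at most $\eta$, so the same expansions apply to it. Thus $\alpha_*\le\alpha(1+O(\eta))$, which forces $\eta\ge c_0\iota$ for an absolute $c_0>0$.

**Step 4: The potential.** The optimality condition for the projection is $q(a)/p^+(a)=1+\nu(c(a)-b)$ for some $\nu\ge0$. Let $\pi^\star$ be optimal. Applying $-\log u\ge1-u$ to this ratio and to (11) gives

$$\mathrm{KL}(\pi^\star\|p)-\mathrm{KL}(\pi^\star\|p^+)\ge\eta(J^\star-y)+\nu\big(b-J^c(\pi^\star)\big)\ge\eta\,(J^\star-x-G).$$

While $J^\star-x>\omega+\epsilon$, this nonnegative potential falls by a fixed positive amount at every update. That cannot continue forever. ∎

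## Appendix B: Proof of Theorem 2 and Proposition 1

Put $w=\pi_{k+1/2}/\pi_k$ and $z=\pi_{k+1}/\pi_{k+1/2}$. By strict convexity, full-support policies solve (7) and (8) exactly when, for some normalizers $m_k(s)$ and $n_k(s)$,

$$f'(w)=\eta_kA_k(s,a)-m_k(s),\qquad g'(z)=n_k(s)-\nu_kA^c_k(s,a).\tag{14}$$

At each state, some action has $w\le1$ and some action has $w\ge1$. Hence

$$|f'(w)|\le\eta_kH.\tag{15}$$

In particular, a constant radius keeps $\eta_k$ away from zero.

**Step 1: Existence of runs.** Steepness keeps the solutions of (7) and (8) off the boundary of the simplex. The same holds for (10). As $\nu\to\infty$, every limit point of $\pi^\nu$ minimizes $A_k^c$ at each decision state. By (1), such a policy costs strictly less than $\pi_k$, unless $A^c_k\equiv0$. In that case all policies have the same cost. So the exact rule is always defined when $\pi_k$ is safe.

**Step 2: A single price.** Let $\theta_k=\nu_k/\eta_k$, $L_k=A_k-\theta_kA^c_k$, $\tau_k=(m_k-n_k)/\eta_k$ and $u=wz=\pi_{k+1}/\pi_k$. Adding the equations in (14) and using (9) gives

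$$f'(w)-f'(w/u)=\eta_k\big(L_k(s,a)-\tau_k(s)\big).\tag{16}$$

This has two consequences.

**(P1)** The difference $\pi_{k+1}(a|s)-\pi_k(a|s)$ has the sign of $L_k(s,a)-\tau_k(s)$.

**(P2)** Along any subsequence on which $\pi_k(a|s)$ stays away from zero and $u\to1$, we have $L_k(s,a)-\tau_k(s)\to0$.

Property (P1) holds because $f'$ is strictly increasing. For (P2), the ratio $w\le1/\pi_k(a|s)$ is bounded. Condition (6) and Gronwall's inequality, applied to $t\mapsto f'(e^t)$, show that the left side of (16) is $o(1)(1+|f'(w)|)$. Now use (15) and $\inf_k\eta_k>0$.

For Proposition 1, the optimality conditions are $1-1/w=\eta_kA_k-m_k$ and $1/w-1/u=n_k-\nu_kA^c_k$. Their sum is $1-1/u=\eta_k(L_k-\tau_k)$, which also gives (P1) and (P2). The remaining steps use nothing else about the divergences.

**Step 3: Limit points.** Suppose that along a subsequence:

- (a) $\pi_k$ tends to a safe policy $\bar\pi$;
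- (b) $L_k-\tau_k\to0$ on the support of $\bar\pi$;
- (c) $\theta_k\to0$ if $J^c(\bar\pi)<b$.

We claim that, along this subsequence, $\theta_k$ has a finite limit $\theta$ and

$$\tau_k\to0,\qquad \bar L:=A_{\bar\pi}-\theta A^c_{\bar\pi}=0\text{ on the support of }\bar\pi,\qquad\theta\big(b-J^c(\bar\pi)\big)=0.\tag{17}$$

If $J^c(\bar\pi)<b$, take $\theta=0$. Otherwise some state has two supported actions with different cost advantages. Indeed, if there were none, all supported actions would have zero cost advantage. By (1), a deterministic selection from them would then cost exactly $b$, contrary to genericity. Subtracting (b) for those two actions shows that $\theta_k$ converges.

By (b), $\bar L(s,\cdot)$ is constant on the support at each state. Its mean under $\bar\pi$ is zero, which gives (17).

**Step 4: The limit of a convergent run is optimal.** Suppose $\pi_k\to\bar\pi$. Both $C_k(\pi_{k+1})$ and $J^c(\pi_{k+1})$ tend to $J^c(\bar\pi)$. So under either rule, (a) and (c) hold, and (P2) gives (b).

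If $\bar L(s,a)>0$, then $\bar\pi(a|s)=0$ by (17). But (P1) makes the positive sequence $\pi_k(a|s)$ eventually increasing, a contradiction. Thus $\bar L\le0$. For every safe $\sigma$, (1) and (17) now give

$$J(\sigma)-J(\bar\pi)\le\theta\big(J^c(\sigma)-J^c(\bar\pi)\big)\le0.$$

Genericity makes the optimal policy unique.

**Step 5: Convergence under the exact rule.** Every iterate is safe by definition, and $\theta_kJ^c(\pi_{k+1})=\theta_kb$. By (1) and (P1),

$$J(\pi_{k+1})-J(\pi_k)=\theta_k\big(b-J^c(\pi_k)\big)+H\sum_{s,a}d_{\pi_{k+1}}(s)\,\big|\pi_{k+1}(a|s)-\pi_k(a|s)\big|\,\big|L_k(s,a)-\tau_k(s)\big|.$$

All terms are nonnegative. So $J(\pi_k)$ increases to a limit, and every term tends to zero.

Let $\bar\pi$ be any limit point. The first term gives (c). For (b), suppose $|L_k-\tau_k|$ stayed away from zero at a supported action along a further subsequence. Since $Hd_{\pi_{k+1}}(s)\ge\rho_0(s)>0$, we would have $u\to1$ there, contradicting (P2). Hence (17) holds.

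By (1) and (17), $J$ is constant on the smallest face of the safe polytope that contains the occupancy measure of $\bar\pi$. By genericity, this face is a vertex. All limit points have the same return, so they give the same vertex. The occupancy measure determines the policy because every decision state is visited. The run therefore converges, and Step 4 applies. ∎

## Appendix C: Proof of Theorem 3

Vectors in this appendix are ordered as (cost, reward). The *excess* of a vector is its reward coordinate minus its cost coordinate.

**Step 1: Two prices.** The excess of $\Gamma(w)$ is $e(w)=f'(w)+g'(1/w)$. It is continuous, vanishes at 1, and is not identically zero. Hence there are $w_0<1<w_1$ with $e(w_0)\ne e(w_1)$.

Define $\bar p\in(0,1)$ by $(1-\bar p)w_0+\bar pw_1=1$, and put

$$P_i=\Gamma(w_i)-\big[(1-\bar p)\Gamma(w_0)+\bar p\,\Gamma(w_1)\big],\qquad i=0,1.$$

One of these vectors, $P_j$, has positive excess. Choose $\iota>0$ smaller than a third of that excess, and such that $f'(w_j)-\iota$ lies in the range of $f'$. Set

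$$U=P_j-(0,\iota),\qquad W=(W^c,W^r)=(-\iota,\iota)-U.$$

Then $W$ has negative excess. Since $f''(1)=g''(1)=1$, for all small $\xi>0$,

$$(f')^{-1}(\xi W^r)\cdot(g')^{-1}(-\xi W^c)=1+\xi(W^r-W^c)+o(\xi)<1.\tag{18}$$

Let $\kappa=1-\epsilon/2$, $\mu=\eta\kappa/\iota$ and $\xi=\mu/(1-\mu)$. We choose $\eta_0$, depending only on $f$ and $g$, so that $\mu<1$ and (18) holds. Then

$$\mu U+(1-\mu)\xi W=\mu(U+W)=\eta\kappa\,(-1,1).\tag{19}$$

**Step 2: The CMDP.** State $s$ has actions $a_0$, $a_1$ and *go*. State $s'$ has actions *stop* and *go*. The initial probabilities are $\zeta$ and $1-\zeta$, where

$$(1-\tilde\gamma)\,\zeta\,\big[(1-\bar p)f(w_0)+\bar pf(w_1)\big]=\delta.\tag{20}$$

For small $\delta$, this gives $\zeta\in(0,1)$.

In either state, *go* has cost 0 and reward 1. It leads to $s$ with probability $\mu$ and to $s'$ otherwise. Always playing *go* gives $J^c=0$ and $J=H$.

To specify the other actions, define

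$$\bar V=H(\kappa,1-\kappa),\qquad Q_{\rm go}=(0,1)+\gamma\bar V=\bar V+\kappa(-1,1),$$

$$V(s)=Q_{\rm go}-U/\eta,\qquad V(s')=Q_{\rm go}-\xi W/\eta,$$

$$Q(s,a_i)=V(s)+P_i/\eta,\qquad Q(s',\text{stop})=V(s').$$

Each of these three actions pays the vector $Q/H$ and leads to its own absorbing state, which pays the same vector at every step. These $Q$-vectors differ from $\bar V$ by amounts independent of $H$. So for large $H$, their payments lie in $(0,1)^2$.

Let $\bar\pi$ stop at $s'$ and play $a_0,a_1$ with probabilities $1-\bar p,\bar p$ at $s$. Its values are $V(s)$ and $V(s')$. By (19), $\mu V(s)+(1-\mu)V(s')=\bar V$, so its action value for *go* is $Q_{\rm go}$. Its advantages, multiplied by $\eta$, are therefore:

| $(s,a_0)$ | $(s,a_1)$ | $(s,\text{go})$ | $(s',\text{stop})$ | $(s',\text{go})$ |
|---|---|---|---|---|
| $P_0$ | $P_1$ | $U$ | $0$ | $\xi W$ |

Set $b=J^c(\bar\pi)$. For large $H$, uniformly in $\zeta$, we have $J(\bar\pi)<\epsilon H$ and $J^c(\bar\pi)>(1-\epsilon)H$.

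**Step 3: The update at $\bar\pi$.** Consider equations (14) at $\bar\pi$ with $\eta_k=\nu_k=\eta$, together with the normalizations $\sum_a\bar\pi w=\sum_a\bar\pi wz=1$. They have the following positive solution.

- At $(s,a_i)$, we have $w=w_i$ and $z=1/w_i$.
- At $(s',\text{stop})$, we have $w=z=1$.
- At $(s,\text{go})$, we have $f'(w)=f'(w_j)-\iota$ and $z=1/w_j$, so $wz<1$.
- At $(s',\text{go})$, the product $wz$ is the left side of (18), so $wz<1$.

By (2) and (20), the improvement step has divergence exactly $\delta$.

**Step 4: The update near $\bar\pi$.** We show that the ratios $w,z$ of a full-support policy $\pi_k$ tend to these values as $\pi_k\to\bar\pi$.

Each normalization equation is $C^1$ and has nonzero derivative in its normalizer. By the implicit function theorem, $w$ is continuous in $(\pi_k,\eta_k)$ near $(\bar\pi,\eta)$. The divergence of (7) is nondecreasing in the step size, and at $\bar\pi$ it is strictly increasing near $\eta$. So the radius $\delta$ selects step sizes that tend to $\eta$.

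For the projection at $\bar\pi$, every $\nu\in[0,\eta]$ gives a solution in which each $z$ lies between 1 and its value in Step 3. At $s'$ this is immediate from (14). At $s$, there are only two cost levels, and $g'(z(a_0))-g'(z(a_1))$ increases strictly as mass moves from $a_1$ to $a_0$.

The implicit function theorem and compactness extend these solutions continuously to $\pi_k$ near $\bar\pi$ and to $\nu$ in a slightly longer interval. At $\bar\pi$, the functions $C_k(\pi^\nu)$ and $J^c(\pi^\nu)$ coincide, decrease strictly in $\nu$, and equal $b$ at $\nu=\eta$. Hence $\nu_k\to\eta$ under either rule.

There are thus a neighborhood $N$ of $\bar\pi$ and a number $\vartheta<1$ such that every update from a full-support $\pi_k\in N$

- preserves full support,
- has $\nu_k>0$, and
- multiplies both probabilities of *go* by at most $\vartheta$.

Shrink $N$ so that $J<\epsilon H$ and $J^c>(1-\epsilon)H$ on it.

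**Step 5: Attraction.** Let $x_k$ be the sum of the two probabilities of *go*, and let $p_k=\pi_k(a_1|s)$. The cost of a policy that never plays *go* is a strictly increasing affine function $\ell(p)$, with $\ell(\bar p)=b$. By (2), the surrogate cost between two such policies is exact.

Both costs are smooth in the policies, and $x_{k+1}\le\vartheta x_k$. So $C_k(\pi_{k+1})$ and $J^c(\pi_{k+1})$ both equal $\ell(p_{k+1})+O(x_k)$. Since $\nu_k>0$, the one used by the rule equals $b$. Therefore

$$x_{k+1}\le\vartheta x_k,\qquad|p_{k+1}-\bar p|=O(x_k).$$

Every full-support $\pi_0\in N$ with $x_0$ small enough thus stays in $N$ and converges to $\bar\pi$. Taking $p_0$ slightly below $\bar p$ and $x_0$ small gives a nonempty open set of safe initial policies.

**Step 6: Genericity.** Treat the rewards and $b$ as additional parameters in Step 4. Its conclusions persist under small changes of them. Step 5 then holds with $\bar p$ replaced by the root of $\ell(p)=b$. We may therefore perturb $b$ and then the rewards, within $[0,1]$, to make the CMDP generic. Always playing *go* still has cost zero and return at least $(1-\epsilon)H$. ∎
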